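\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\ep}{\mathrm{e.p.}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\qed}{\hfill$\square$}

\title{Efficient Inference on Causal Effects with Error-Prone Exposures:
A Sharp Threshold for the Validation Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an exposure is recorded with error, causal analyses often rely on a validation sample in which the true exposure is ascertained. The control variates method and its efficient successors use the error-prone measurements to lower variance, and their normal limits rest on assumed convergence rates for nuisance estimators. In this paper, we determine when efficient inference is possible. We consider $n$ records, of which about $m$ are validated, and an arbitrary differential misclassification mechanism with error rate at most $\epsilon$. The propensity score and outcome regressions have H\"older smoothness $\alpha$ and $\beta$ in $d$ covariates. We construct an estimator that attains the efficiency bound when $\alpha+\beta>d/2$, and also below this complete-data limit, provided $n$ is large enough and $m\epsilon^{p}\to0$, where $p=\max\{3,(d+2s)/(d-2s)\}$ and $s=\max(\alpha,\beta)$. The condition $m\epsilon^p\to0$ is necessary for every estimator, and our condition on $n$ is necessary up to a factor $n^{o(1)}$. For $\alpha=\beta\le d/4$ we also find the minimax rate at every validation size. It has a plateau on which validating more records does not improve the rate.
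\end{abstract}

{\small\textit{Keywords---} Causal inference, Control variates, Measurement error, Minimax rate, Semiparametric efficiency, Validation data}

\section{Introduction}
\label{sec:intro}

Exposures in electronic health records and claims databases are usually derived from diagnosis codes, prescriptions or automated reading of clinical notes. These measurements are cheap and often mostly correct, but treating them as exact biases effect estimates \citep{carroll}. A common remedy is to review a subset of charts by hand. Chart review is expensive, so investigators need to know what precision a given number of reviews can deliver, and how this depends on the quality of the original measurements.

Building on \citet{yangding}, \citet{cv} proposed a control variates estimator of the average treatment effect for this design. Their Theorem~1 states that if three component estimators are regular and asymptotically linear, then their combination is asymptotically normal with variance $v-\Gamma^2/V$, where $v$ is the variance of the validation-based component. \citet{murali} treat several misclassified exposures in a similar way. The smallest attainable variance follows from missing data theory \citep{rrz,kennedy}, and estimators that reach it are given by \citet{kennedy}, \citet{twophase} and \citet{qiu}. \citet{hmc} allow the validated fraction to vanish.

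These guarantees are conditional on nuisance rates. In particular, the errors of the fitted propensity score and outcome regression must have a product of smaller order than the standard error. With a fixed validated fraction and H\"older smoothness $\alpha$ and $\beta$ in $d$ covariates, this requires $\alpha\beta>d^2/4$. For complete data the true limit is the weaker condition $\alpha+\beta>d/2$ \citep{robins08,robins09,liu,neweyrobins}. To our knowledge, no corresponding limit is available that accounts for the validation size and the accuracy of the error-prone exposure.

In this paper, we replace the conditional normal limit of \citet{cv} by an efficient one, under explicit conditions that we show to be essentially necessary. Our main finding is that the complete-data limit does not govern this problem. An accurate error-prone exposure reduces second-order bias as well as variance, and so permits efficient inference at any positive smoothness. It does so up to a validation size of order $\epsilon^{-p}$, where $\epsilon$ is the misclassification rate and $p\ge3$ is explicit, and no method can go further. We also find the minimax rate past this point when $\alpha=\beta\le d/4$. We impose no smoothness on the misclassification mechanism, the error-prone regressions or the covariate density.

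Section~\ref{sec:setting} gives the model. Section~\ref{sec:methods} describes the estimator and states three theorems, and Section~\ref{sec:disc} discusses their limitations. Proofs are in Web Appendix~A.

\section{Problem Setting}
\label{sec:setting}

\subsection{Data and Notation}

We observe $n$ independent copies of $O=(Z,S,SA)$, where $Z=(X,A^*,Y)$. Here $X\in[0,1]^d$ holds the covariates, $Y\in[0,1]$ is the outcome, $A$ is the true binary exposure, $A^*$ is its binary error-prone measurement, and $S$ indicates validation. Write
\begin{gather*}
\pi(X)=\PP(A=1\mid X),\qquad \mu_a(X)=\E(Y\mid X,A=a),\\
\lambda(Z)=\PP(A=1\mid Z),\qquad \kappa(Z)=\PP(S=1\mid Z),
\end{gather*}
and let $\omega_1=1/\pi$ and $\omega_0=1/(1-\pi)$.

Fix $\alpha,\beta>0$ and $c_0\in(0,1/4]$, and put $s=\max(\alpha,\beta)$. The H\"older ball $\cH(\alpha)$ consists of functions on $[0,1]^d$ whose derivatives up to order $j=\lceil\alpha\rceil-1$ are bounded by $1/c_0$, with those of order $j$ being $(\alpha-j)$-H\"older with constant $1/c_0$. Integrals and norms $\|\cdot\|_q$ refer to Lebesgue measure. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $(d,\alpha,\beta,c_0)$.

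\subsection{Causal Estimand}

Our target is the average treatment effect $\tau=\E\{Y(1)-Y(0)\}$ of the true exposure. The law of $O$, and the numbers $\epsilon,\rho\in(0,1]$ below, may change with $n$.

\begin{assumption}[Consistency and unconfoundedness]\label{as:causal}
$Y=Y(A)$ and $(Y(0),Y(1))\indep A\mid X$.
\end{assumption}

\begin{assumption}[Positivity and smoothness]\label{as:smooth}
$X$ has an unknown density $f$ with $c_0\le f\le1/c_0$. Further, $c_0\le\pi\le1-c_0$, $\pi\in\cH(\alpha)$ and $\mu_0,\mu_1\in\cH(\beta)$.
\end{assumption}

\begin{assumption}[Misclassification rate]\label{as:error}
$\PP(A^*\ne A\mid X)\le\epsilon$.
\end{assumption}

\begin{assumption}[Validation at random]\label{as:val}
$S\indep A\mid Z$ and $c_0\rho\le\kappa(Z)\le\rho/c_0$.
\end{assumption}

Assumptions~\ref{as:causal} and~\ref{as:smooth} give $\tau=\E\{\mu_1(X)-\mu_0(X)\}$. Assumption~\ref{as:error} lets errors depend on the outcome and covariates in any way, and is vacuous when $\epsilon=1$. Assumption~\ref{as:val} covers simple random, covariate-dependent and outcome-dependent validation. We define the nominal validation size $m$ and the effective sample size $N$ by
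\[
m=n\rho,\qquad \frac1N=\frac1n+\frac{\epsilon}{m}.
\]

\section{Methods}
\label{sec:methods}

\subsection{General Framework}

Consider the augmented inverse probability weighted score with the exposure set to a real number $t$,
\[
\chi(t)=\mu_1-\mu_0+t\,\omega_1(Y-\mu_1)-(1-t)\,\omega_0(Y-\mu_0).
\]
It is affine in $t$, with slope $H=\omega_1(Y-\mu_1)+\omega_0(Y-\mu_0)$. Given working models $\hat\lambda$ and $\hat\kappa$, define the corrected exposure and its score,
\begin{equation}\label{eq:score}
\tilde A=\hat\lambda+\frac{S}{\hat\kappa}(A-\hat\lambda),\qquad
\varphi=\chi(\tilde A)=\frac{S}{\hat\kappa}\chi(A)-\Big(\frac S{\hat\kappa}-1\Big)\chi(\hat\lambda).
\end{equation}
The last term is a control variate. When $(\hat\lambda,\hat\kappa)=(\lambda,\kappa)$, the function $\varphi-\tau$ is the efficient influence function \citep{rrz,kennedy,twophase}. Its variance is the efficiency bound
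\begin{equation}\label{eq:bound}
\sigma^2_\eff=\Var\{\chi(A)\}+\E\{(\kappa^{-1}-1)H^2\lambda(1-\lambda)\}\lesssim 1+\epsilon/\rho=n/N .
\end{equation}
An efficient estimator must therefore have standard error $O(N^{-1/2})$.

We have $\E(\tilde A\mid Z)=\lambda+\xi$, where $\xi=(\kappa/\hat\kappa-1)(\lambda-\hat\lambda)$. The cost of not knowing $\kappa$ will be measured by
\[
\zeta=\E\,|\E(\xi\mid X)|+\E\,|\E(\xi Y\mid X)|.
\]
This is zero when $\hat\kappa=\kappa$. In general it is at most twice the product of the root mean squares of $\kappa/\hat\kappa-1$ and $\hat\lambda-\lambda$, as in \citet{kennedy}.

\begin{assumption}[Working models]\label{as:work}
$\hat\lambda\in[0,1]$ and $\hat\kappa\ge c_0\rho$ are nonrandom functions of $Z$, with $\E\{(A-\hat\lambda)^2\mid X\}\le\epsilon/c_0$ and $|\E(\xi\mid X)|\le c_0/2$.
\end{assumption}

With a known design, the choice $(\hat\lambda,\hat\kappa)=(A^*,\kappa)$ always qualifies. Models fitted on held-out records are covered by conditioning on those records.

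\subsection{Obtaining the Components of the Estimator}
\label{sec:components}

We fit $\omega_a$ and $\mu_a$ on separate folds, so that the bias of the final estimator involves their biases rather than their root mean squared errors. This is the double cross-fitting idea of \citet{neweyrobins}; see also \citet{mcclean}. Since $\tilde A$ can be negative and very large, we avoid inverting Gram matrices weighted by it. We use instead a stochastic gradient recursion on a growing sieve, in the spirit of \citet{zhangsimon} and of cascadic multigrid \citep{bornemann}.

For $k=2^{d\ell}$, let $\cV_k$ be the space of functions that are polynomials of degree at most $\lceil s\rceil$ on each of the $k$ dyadic cubes of side $2^{-\ell}$. Let $\cK_k$ be the kernel of the $L_2$ projection onto $\cV_k$. All resolutions below are powers of $2^d$. Given $T$ triples $(X,D,R)$ and a gain $\gamma$, start from $g=0$. For $l=0,\dots,\ell$, take the next $T_l=\lfloor2^{l-\ell-1}T\rfloor$ unused triples, and for each in turn update
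\begin{equation}\label{eq:sgd}
g\leftarrow g+\frac{\gamma}{T_l}\,\cK_{2^{dl}}(\cdot,X)\{R-Dg(X)\}.
\end{equation}
The output $\hat g$ estimates $\E(R\mid X)/\E(D\mid X)$. We take $R=1$ to estimate $\omega_a$ and $R=DY$ to estimate $\mu_a$. With $\gamma_0$ the constant of Lemma~\ref{lem:sgd}, there are two versions.
\begin{enumerate}
\item A \emph{corrected fit} uses $D=\tilde A$ for $a=1$ and $D=1-\tilde A$ for $a=0$, gain $\gamma_0$, and a resolution $k\lesssim N$.
\item An \emph{error-prone fit} uses $D=A^*$ or $D=1-A^*$, gain $\gamma_0\log n$, and resolution $K\asymp n/\log^2n$.
\end{enumerate}
The error-prone fit can resolve much finer detail, at the price of a bias of order $\epsilon$. We choose between the two as follows.
\begin{itemize}
\item If $\alpha+\beta>d/2$, use corrected fits with $k\asymp N/\log N$.
\item If $\alpha+\beta\le d/2$, use the error-prone fit for each nuisance function whose smoothness is at most $d/4$. At most one of $\alpha,\beta$ exceeds $d/4$. For that one, use the corrected fit with $k\asymp\epsilon N^{3/2-s/d}$.
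\end{itemize}

Finally, split the records into three folds whose sizes differ by at most one. For record $i$ in fold $j$, let $\hat\varphi_i$ be the score in \eqref{eq:score} with $\hat\omega_0,\hat\omega_1$ fitted on fold $j+1$ and $\hat\mu_0,\hat\mu_1$ on fold $j+2$, modulo 3. Let $\hat\tau$ and $\hat\sigma^2$ be the sample mean and variance of $\hat\varphi_1,\dots,\hat\varphi_n$.

\subsection{Theoretical Results}

When $\alpha+\beta\le d/2$ we have $s<d/2$, and we define
\[
p=\max\Big\{3,\ \frac{d+2s}{d-2s}\Big\}.
\]

\begin{theorem}\label{thm:main}
Consider any sequence of laws and working models satisfying Assumptions~\ref{as:causal}--\ref{as:work}, with $m\epsilon\to\infty$ and $\zeta=o(N^{-1/2})$. Suppose that either
\begin{enumerate}
\item[\rm(I)] $\alpha+\beta>d/2$, or
\item[\rm(II)] $\alpha+\beta\le d/2$, \ $m\epsilon^p\to0$, \ and \ $m/\epsilon=o\{(n/\log^2n)^{2(\alpha+\beta)/d}\}$.
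\end{enumerate}
Then
\begin{equation}\label{eq:linear}
\hat\tau-\tau=\frac1n\sum_{i=1}^n\{\varphi(O_i)-\E\varphi\}+o_\PP(N^{-1/2}),\qquad \sigma^2:=\Var(\varphi)\lesssim n/N .
\end{equation}
If moreover $\liminf N\sigma^2/n>0$, then
\begin{enumerate}
\item[\rm(1)] $\hat\sigma/\sigma\to1$ in probability and $\sqrt n(\hat\tau-\tau)/\hat\sigma\overset{D}{\to}\mathcal N(0,1)$;
\item[\rm(2)] $\sigma/\sigma_\eff\to1$ whenever $\E(\hat\lambda-\lambda)^2+\E\{(\kappa/\hat\kappa-1)^2\lambda(1-\lambda)\}=o(\epsilon)$.
\end{enumerate}
\end{theorem}

The condition $m\epsilon\to\infty$ excludes designs in which validation uncovers only a bounded number of errors. With a known design, $\hat\lambda$ need not be consistent for the Wald interval to be valid. If in addition $\sup_z\PP(A\ne A^*\mid Z=z)\to0$, then $\hat\lambda=A^*$ satisfies (2), so efficiency requires no imputation model. For a fixed law and known design, one can take $\epsilon=1$ and fit $\hat\lambda$ by a universally consistent method \citep{stone} on the validated members of $\lfloor\sqrt n\rfloor$ held-out records.

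Case (I) carries the known complete-data condition over to vanishing $\rho$ and $\epsilon$. Case (II) has no complete-data counterpart. For example, with six covariates, a Lipschitz propensity score and twice differentiable outcome regressions, it asks that $m\epsilon^5\to0$ and $m/\epsilon=o(n/\log^2n)$.

We next show that these conditions are forced by the problem. Let $\cM_n$ be the set of laws satisfying Assumptions~\ref{as:causal}--\ref{as:val} with a given, known $\kappa$. Let $\cM_n^+$ be the subset on which $\sigma^2_\eff\ge c_*n/N$, for a sufficiently small constant $c_*>0$.

\textbf{Definition 1}: An estimator $\check\tau$ is \emph{uniformly normal} if there are a constant $C$ and numbers $0<\varsigma_n(P)\le CN^{-1/2}$ such that $\{\check\tau-\tau(P_n)\}/\varsigma_n(P_n)\overset{D}{\to}\mathcal N(0,1)$ along every sequence $P_n\in\cM_n^+$.

This asks only for the efficient order of variance, not the efficient constant. When $\hat\kappa=\kappa$ we have $\sigma^2=\sigma_\eff^2+\E\{(\kappa^{-1}-1)H^2(\hat\lambda-\lambda)^2\}\ge\sigma^2_\eff$, so $\hat\tau$ is uniformly normal under (I) or (II).

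\begin{theorem}\label{thm:nec}
Let $\alpha+\beta\le d/2$ and $m\epsilon\to\infty$. If any uniformly normal estimator exists, then $m\epsilon^p\to0$, and for every $\delta>0$ we have $m/\epsilon\le n^{2(\alpha+\beta)/d+\delta}$ for all large $n$.
\end{theorem}

Thus the threshold $m\epsilon^p\to0$ is exact, with no logarithmic gap, and no number of unvalidated records can relax it. The theorem applies to every procedure, including control variates estimators built from any learners.

\subsubsection{Connections to Semiparametric Theory}

To compare variances with Theorem~1 of \citet{cv}, suppose $S\indep(A,A^*,Y)\mid X$. Let $r=\chi(A)-(\mu_1-\mu_0)$, and let $r^\ep$ be the same weighted residual computed from $A^*$ and the error-prone regressions. With their recommended components, the influence function of their estimator is $\chi(A)-\tau+(S/\kappa-1)(r-br^\ep)$, with $b$ chosen to minimize variance. Since $r^\ep$ is a function of $Z$ and $r-\E(r\mid Z)=(A-\lambda)H$,
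\[
v-\Gamma^2/V=\sigma^2_\eff+\min_b\E\big[(\kappa^{-1}-1)\{\E(r\mid Z)-br^\ep\}^2\big].
\]
When $\kappa<1$, the variance in Theorem~\ref{thm:main}(2) is therefore strictly smaller unless $\E(r\mid Z)$ is proportional to $r^\ep$. The efficient estimators cited in Section~\ref{sec:intro} share this gain when their rate conditions hold. Theorems~\ref{thm:main} and~\ref{thm:nec} add the characterization of when it can be had.

\subsection{Validation Samples Beyond the Threshold}

Past the threshold, the efficiency bound no longer describes the attainable precision. For $s\le d/4$, so that $p=3$, define
\begin{equation}\label{eq:rate}
\cR(m,\epsilon)=
\begin{cases}
\epsilon, & m\le\epsilon^{-1},\\
(\epsilon/m)^{1/2}, & \epsilon^{-1}\le m\le\epsilon^{-3},\\
\epsilon^2, & \epsilon^{-3}\le m\le\epsilon^{-1-d/(2s)},\\
(\epsilon/m)^{4s/(4s+d)}, & m\ge\epsilon^{-1-d/(2s)}.
\end{cases}
\end{equation}

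\begin{theorem}\label{thm:rate}
Let $s\le d/4$, and suppose that $\alpha=\beta$ or $m\le\epsilon^{-1-d/(2s)}$. For every $\delta>0$ there is $n_0$, not depending on $\rho$ or $\epsilon$, such that for $n\ge n_0$,
\[
\cR(m,\epsilon)+n^{-(\alpha+\beta)/d-\delta}\ \lesssim\ \inf_{\check\tau}\sup_{P\in\cM_n}\E_P|\check\tau-\tau|\ \lesssim\ \cR(m,\epsilon)+\Big(\frac{n}{\log^2n}\Big)^{-(\alpha+\beta)/d}.
\]
\end{theorem}

The dependence on the validation sample is thus determined up to constants. The third line of \eqref{eq:rate} is a plateau. With eight covariates and Lipschitz nuisance functions, raising $m$ from $\epsilon^{-3}$ to $\epsilon^{-5}$ does not change the order of the minimax error. The reason is that misclassification can hide correlated fluctuations of size $\epsilon$ in $\pi$ and $\mu_a$ on $\epsilon^{-d/s}$ small cubes. These shift $\tau$ by order $\epsilon^2$. They stay undetectable until two of the roughly $m\epsilon$ errors found by validation are likely to fall in the same cube.

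\section{Discussion}
\label{sec:disc}

An error-prone exposure is useful in two ways. It supplies a control variate, and it lets nuisance functions be learned at a resolution that the validation sample cannot support. The second use makes efficient inference possible for rough nuisance functions, and our results locate the validation size at which it stops sufficing.

Several limitations remain. Our theorems concern H\"older models with bounded outcomes and a covariate density bounded above and below, whereas the theorem of \citet{cv} applies to any learners that meet its hypotheses. Our tuning uses $\alpha$, $\beta$ and $\epsilon$, and we have not studied adaptation or finite-sample performance. The conditions on $n$ match only up to $n^{o(1)}$. When $\kappa$ is unknown, we have shown only that the condition on $\zeta$ is sufficient. Finally, for $\alpha\ne\beta$ the minimax rate past the threshold remains open outside the range of Theorem~\ref{thm:rate}.

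\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Web Appendix A: Proofs}

\subsection*{Properties of the Nuisance Fits}

\begin{lemma}\label{lem:sgd}
Let the triples in \eqref{eq:sgd} be i.i.d., with $X\sim f$ as in Assumption~\ref{as:smooth}. Suppose $\bar D=\E(D\mid X)\in[c_0/2,1]$, that $\theta=\E(R\mid X)/\bar D$ satisfies $\|\theta\|_\infty\lesssim1$, and that $\E(D^2\mid X)\lesssim\nu_D$ and $\E(R^2\mid X)\lesssim\nu$ with $1\le\nu_D\le\nu$. There are constants $\gamma_0\ge1$ and $c_1>0$ such that the following hold whenever $\gamma\ge\gamma_0$ and $\gamma\nu_Dk\le c_1T$.
\begin{enumerate}
\item[\rm(a)] $\E\hat g=\cL\theta$ for a linear map $\cL$ into $\cV_k$ with norm $\lesssim1$ on $L_1$ and on $L_\infty$. For $s'\in\{\alpha,\beta\}$ and $h\in\cH(s')$, $\|\cL h-h\|_\infty\lesssim k^{-s'/d}$. For bounded $h$, $\|\cL h-\Pi h\|_\infty\lesssim e^{-\gamma/\gamma_0}\|h\|_\infty$, where $\Pi$ is the projection onto $\cV_k$ with weight $f\bar D$.
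\item[\rm(b)] $\Var(\int h\hat g)\lesssim\gamma\nu\|h\|_2^2/T$ for all $h\in L_2$, and $\sup_x\Var\{\hat g(x)\}\lesssim\gamma\nu k/T$.
\end{enumerate}
\end{lemma}

\emph{Proof.} Put $k_l=2^{dl}$ and $\eta_l=\gamma/T_l$. For $c_1\le c_0/4$ we have $T_l\ge2^{l-\ell-2}T$, so
\begin{equation}\label{eq:steps}
\eta_l\le4\gamma2^{\ell-l}/T,\qquad k_l2^{\ell-l}\le k,\qquad \eta_l\le c_0 .
\end{equation}
Let $P_l$ be the $L_2$ projection onto $\cV_{k_l}$. Define $G_lg=P_l(f\bar Dg)$ on $\cV_{k_l}$, and let $\Pi_lh=G_l^{-1}P_l(f\bar Dh)$ be the weighted projection. The operator $G_l$ is self-adjoint, acts on each cube separately, and has spectrum in $[c,1/c_0]$ with $c=c_0^2/2$. On one cube, the normalized $L_1$, $L_2$ and $L_\infty$ norms are equivalent on polynomials of bounded degree. Hence on each of these three spaces $P_l$, $G_l^{-1}$ and $\Pi_l$ have norm $\lesssim1$, and $\|(I-\eta_lG_l)^j\|\le Ce^{-c\eta_lj}$, with $C=1$ on $L_2$. Taylor approximation then gives $\|\Pi_lh-h\|_\infty\lesssim2^{-ls'}$ for $h\in\cH(s')$.

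(a) Each triple is independent of the current iterate $g$. The conditional mean of an increment in stage $l$ is therefore $\eta_lG_l(\Pi_l\theta-g)$. The mean at the end of stage $l$ is thus $\cL_l\theta$, where $\cL_{-1}=0$ and
\[
\cL_l=\Pi_l+B_l(\cL_{l-1}-\Pi_l),\qquad B_l=(I-\eta_lG_l)^{T_l}.
\]
Choose $\gamma_0\ge1/c$ so large that $\|B_l\|\le Ce^{-c\gamma}\le2^{-s-1}$. Induction gives $\|\cL_l\|\lesssim1$ on $L_1$ and $L_\infty$, and then $\|\cL_\ell-\Pi_\ell\|\lesssim e^{-\gamma/\gamma_0}$. The means of all intermediate iterates are bounded for the same reason. For $h\in\cH(s')$,
\[
\|\cL_lh-h\|_\infty\le C'2^{-ls'}+2^{-s'-1}\|\cL_{l-1}h-h\|_\infty ,
\]
so $\|\cL_\ell h-h\|_\infty\lesssim2^{-\ell s'}=k^{-s'/d}$. Take $\cL=\cL_\ell$.

(b) Let $g_t$ be the iterate after $t$ updates, and let $l(t)$ be the stage of update $t$. Put $\Lambda=\max_t\sup_x\E g_t(x)^2$, which is finite. With $Q_t=(I-\eta_{l(t)}G_{l(t)})P_{l(t)}$,
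\[
g_t-\E g_t=Q_t(g_{t-1}-\E g_{t-1})+\eta_{l(t)}\Delta_t,
\]
where $\Delta_t$ is $\cK_{k_{l(t)}}(\cdot,X_t)\{R_t-D_tg_{t-1}(X_t)\}$ minus its conditional mean given the past. The $Q_t$ are self-adjoint, so
\[
\int h(g_t-\E g_t)=\sum_{j\le t}\eta_{l(j)}\int h_j\Delta_j,\qquad h_j=P_{l(j)}Q_{j+1}\cdots Q_th .
\]
The $h_j$ are nonrandom and the summands are martingale differences. By the reproducing property of the kernel,
\[
\E\Big(\int h_j\Delta_j\Big)^2\le\E\big[h_j(X_j)^2\{R_j-D_jg_{j-1}(X_j)\}^2\big]\lesssim(\nu+\nu_D\Lambda)\|h_j\|_2^2 .
\]
Also $\|h_j\|_2\le\exp(-c\sum_{j<i\le t}\eta_{l(i)})\|h\|_2$. Write $l=l(t)$. Summing a geometric series, stage $l'\le l$ contributes at most a constant times $\eta_{l'}e^{-2c\gamma(l-l'-1)_+}\|h\|_2^2$ to $\sum_j\eta_{l(j)}^2\|h_j\|_2^2$. Since $e^{-2c\gamma}\le1/4$, \eqref{eq:steps} yields
\begin{equation}\label{eq:linvar}
\Var\Big(\int hg_t\Big)\lesssim\frac{\gamma2^{\ell-l}}{T}(\nu+\nu_D\Lambda)\|h\|_2^2 .
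\end{equation}
Take $h=\cK_{k_l}(x,\cdot)$, for which $\|h\|_2^2\lesssim k_l$. This gives $\Var\{g_t(x)\}\lesssim\gamma k(\nu+\nu_D\Lambda)/T$, and hence $\Lambda\lesssim1+\gamma k\nu/T+c_1\Lambda$. For small $c_1$ it follows that $\Lambda\lesssim1+\gamma k\nu/T$, so $\nu_D\Lambda\lesssim\nu$. Substituting this into the two variance bounds at the last update proves (b). \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Put $\nu=n/N=1+\epsilon/\rho$, and note that $N\ge m/2\to\infty$. Assumptions~\ref{as:val} and~\ref{as:work} give $|\xi|\lesssim1$ and
\begin{equation}\label{eq:mom}
\E(\tilde A^2\mid X)\lesssim\nu,\qquad \E(\tilde A^4\mid X)\lesssim1+\epsilon/\rho^3 .
\end{equation}
Hence $\sigma^2\lesssim\nu$. Since $H$ is affine in $Y$ with bounded coefficients depending on $X$, we also have $\E\varphi-\tau=\E(\xi H)=O(\zeta)$. To prove \eqref{eq:linear}, it remains to bound the average of $\hat\varphi_i-\varphi(O_i)$. We treat one fold and the arm $a=1$, and drop the subscript $a$. The other arm is identical after exchanging the exposure labels.

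\subsubsection*{A Bound on the Remainder}

Let $U=\hat\omega-\omega$ and $W=\hat\mu-\mu$. These are independent of each other and of the evaluation fold. Denote their means by $\bar U$ and $\bar W$, and put
\[
a_n^2=\E\|U\|_2^2+\E\|W\|_2^2,\qquad \langle g,h\rangle=\int f\pi gh .
\]
Suppose that both fits satisfy
\begin{equation}\label{eq:fitcond}
\sup_x\E\hat g(x)^2\lesssim1,\qquad \Var\Big(\int h\hat g\Big)\lesssim\vartheta\|h\|_2^2\quad\text{for all }h .
\end{equation}
The contribution of this arm to $\hat\varphi-\varphi$ is
\[
\Delta=W(1-\tilde A\omega)+\tilde AU(Y-\mu)-\tilde AUW .
\]
By \eqref{eq:mom}, \eqref{eq:fitcond} and independence, $\E\Delta^2\lesssim\nu a_n^2$. Let $\xi_0=\E(\xi\mid X)$ and $\xi_1=\E\{\xi(Y-\mu)\mid X\}$. Both are bounded and have $L_1$ norm $\lesssim\zeta$. Since $\E(\tilde A\mid X)=\pi+\xi_0$ and $\E\{\tilde A(Y-\mu)\mid X\}=\xi_1$, the mean of $\Delta$ given the fits is
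\[
B=-\int f(\pi+\xi_0)UW+\int f\xi_1U-\int f\xi_0\omega W .
\]
Thus $\E B=-\langle\bar U,\bar W\rangle+O(\zeta)$. Given $W$, $B$ is affine in $\hat\omega$ with coefficient $f\{\xi_1-(\pi+\xi_0)W\}$. Further, $\E(B\mid W)$ is affine in $\hat\mu$ with coefficient $-f\{(\pi+\xi_0)\bar U+\xi_0\omega\}$. Two applications of \eqref{eq:fitcond} give $\Var(B)\lesssim\vartheta(a_n^2+\zeta)$. The fold average $\bar\Delta$ of $\Delta$ therefore satisfies
\begin{equation}\label{eq:rem}
\E|\bar\Delta|\lesssim a_n\sqrt{\nu/n}+\sqrt{\vartheta(a_n^2+\zeta)}+\zeta+|\langle\bar U,\bar W\rangle| .
\end{equation}

\subsubsection*{The Two Kinds of Fit}

Let $\theta$ denote $\omega$ or $\mu$. It lies in a constant multiple of $\cH(s')$, with $s'=\alpha$ or $\beta$ respectively.

For a corrected fit with $k=o(N)$, Lemma~\ref{lem:sgd} applies with $\nu_D=\nu$ and $\bar D=\pi+\xi_0$. Its target is $1/\bar D$ or $\mu+\xi_1/\bar D$. This differs from $\theta$ by a bounded function of $L_1$ norm $\lesssim\zeta$. By linearity of $\cL$,
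\begin{equation}\label{eq:corr}
\E\hat g=g^\circ+g',\quad g^\circ\in\cV_k,\quad\|g^\circ-\theta\|_\infty\lesssim k^{-s'/d},\quad\|g'\|_1\lesssim\zeta,\quad\|g'\|_\infty\lesssim1 .
\end{equation}
The pointwise variance is $O(k/N)$, and \eqref{eq:fitcond} holds with $\vartheta=1/N$.

For an error-prone fit, suppose $\epsilon\le c_0/2$. Let $\bar D^*$ and $\bar R^*$ be the conditional means of its $D$ and $R$ given $X$. By Assumption~\ref{as:error}, $|\bar D^*-\pi|\le\epsilon$ and $|\bar R^*-\pi\theta|\le\epsilon$. For large $n$, Lemma~\ref{lem:sgd} applies with $\nu_D=\nu=1$. Let $P$ be the $L_2$ projection onto $\cV_K$, let $Gg=P(f\bar D^*g)$, and let $\Pi_K$ be the projection onto $\cV_K$ for $\langle\cdot,\cdot\rangle$. The lemma shows that $\E\hat g$ is uniformly within $O(1/n)$ of $G^{-1}P(f\bar R^*)$. Since $P\{f\pi(\theta-\Pi_K\theta)\}=0$,
\[
G^{-1}P(f\bar R^*)-\Pi_K\theta=G^{-1}P\big[f\{(\bar R^*-\pi\theta)-(\bar D^*-\pi)\Pi_K\theta\}\big].
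\]
The operators here are bounded on $L_\infty$, so
\begin{equation}\label{eq:ep}
g^\circ:=\E\hat g\in\cV_K,\qquad\|g^\circ-\Pi_K\theta\|_\infty\lesssim\epsilon+1/n,\qquad\|\Pi_K\theta-\theta\|_\infty\lesssim K^{-s'/d}.
\end{equation}
The pointwise variance is $O(1/\log n)$, and \eqref{eq:fitcond} holds with $\vartheta=(\log n)/n\lesssim1/K$.

\subsubsection*{Asymptotic Linearity}

In case (II) we have $\epsilon\to0$ and $m/\epsilon=o(K)$, so $N\sim m/\epsilon$ and $N=o(K)$. If also $s>d/4$, then
\[
k/N\asymp\epsilon N^{1/2-s/d}\sim(m\epsilon^p)^{1/2-s/d}\to0,\qquad k\asymp mN^{1/2-s/d}\to\infty .
\]
In both cases, therefore, every fit in use satisfies \eqref{eq:fitcond} with $\vartheta=1/N$, and $a_n\to0$. Let $\omega^\circ$ and $\mu^\circ$ be the functions $g^\circ$ of the two fits. By \eqref{eq:rem} and \eqref{eq:corr}, it suffices to show that $\langle\omega^\circ-\omega,\mu^\circ-\mu\rangle=o(N^{-1/2})$.

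In case (I) this inner product is $O(k^{-(\alpha+\beta)/d})=o(N^{-1/2})$. In case (II) both $\omega^\circ$ and $\mu^\circ$ lie in $\cV_K$, so orthogonality removes the cross terms:
\begin{equation}\label{eq:orth}
\langle\omega^\circ-\omega,\mu^\circ-\mu\rangle=\langle\omega^\circ-\Pi_K\omega,\mu^\circ-\Pi_K\mu\rangle+\langle\Pi_K\omega-\omega,\Pi_K\mu-\mu\rangle .
\end{equation}
The last term is $O(K^{-(\alpha+\beta)/d})$, which is $o(N^{-1/2})$ by (II). If $s\le d/4$, the first term on the right is $O(\epsilon^2)$, because $1/n\le\epsilon$ eventually, and $\sqrt N\epsilon^2\sim(m\epsilon^3)^{1/2}\to0$. If $s>d/4$, it is $O(\epsilon k^{-s/d})$, and $\sqrt N\epsilon k^{-s/d}\asymp(k/N)^{1-s/d}\to0$. This proves \eqref{eq:linear}.

\subsubsection*{Normality and Efficiency}

If $\liminf\sigma^2/\nu>0$, then \eqref{eq:mom} gives $\E\varphi^4/(n\sigma^4)=O\{1/n+1/(m\epsilon)\}\to0$. Lyapunov's theorem yields the normal limit. Chebyshev's inequality shows that the sample variance of the $\varphi(O_i)$ is $\sigma^2\{1+o_\PP(1)\}$. Its square root differs from $\hat\sigma$ by at most the root mean square of $\hat\varphi_i-\varphi(O_i)$, which is $o_\PP(\sqrt\nu)$ because $\E\Delta^2\lesssim\nu a_n^2$. This proves (1).

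Let $\varphi_\eff$ be the score with the true $\lambda$ and $\kappa$. Then
\[
\varphi-\varphi_\eff=H\Big\{\Big(1-\frac S{\hat\kappa}\Big)(\hat\lambda-\lambda)+\frac S\kappa\Big(\frac\kappa{\hat\kappa}-1\Big)(A-\lambda)\Big\}.
\]
Under the condition in (2), its second moment is $o(\epsilon/\rho)=o(\sigma^2)$. This proves (2). \qed

\subsection*{Two Lower Bound Constructions}

Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^d$ and $|\phi|\le1$, odd under the reflection $x_1\mapsto1-x_1$. Let $\phi_j$ be its rescaled copy, of the same height, on the $j$th of $k$ dyadic cubes. We use the following scaling fact. Suppose a function equals a fixed constant in $[0,1]$ plus $h\psi_j(\phi_j)$ on cube $j$, where $\psi_j(0)=0$ and the $\psi_j$ have uniformly bounded derivatives of each order on $[-1,1]$. Then it belongs to $\cH(s')$ once $|h|$ is at most a small multiple of $k^{-s'/d}$. The \emph{distance} between two priors will mean the total variation distance between the mixtures they induce on $(O_1,\dots,O_n)$.

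The first construction adapts the random sign method of \citet{birge} and \citet{robins09}. We place the whole perturbation inside the misclassification mechanism, so that unvalidated records carry no information.

\begin{lemma}\label{lem:hidden}
There is $c_2>0$ with the following property. Let $k\ge m$,
\[
0<h_1\le c_2\min(\epsilon,k^{-\alpha/d}),\qquad 0<h_2\le c_2\min(\epsilon,k^{-\beta/d}).
\]
Then there are two priors on $\cM_n^+$ under which $\tau=t$ and $\tau=-t$ respectively, where $t\asymp h_1h_2$ is proportional to $h_2$, and whose distance is $\lesssim(m/\epsilon)\,t/\sqrt k$.
\end{lemma}

\emph{Proof.} Let $X$ be uniform, $A^*\sim\text{Bernoulli}(1/3)$ and $Y\sim\text{Bernoulli}(1/2)$, independently. Put $\lambda_0=(1-\epsilon)A^*+\epsilon/3$. With independent uniform signs $b_j$, set on cube $j$
\begin{equation}\label{eq:hidden}
\lambda(Z)=\lambda_0+b_j\phi_j(X)\{h_1\pm h_2(2Y-1)\}.
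\end{equation}
The two choices of $\pm$ define the two priors. For $c_2\le1/12$ we have $\PP(A\ne A^*\mid Z)\in[\epsilon/6,5\epsilon/6]$. On cube $j$,
\[
\pi=\tfrac13+h_1b_j\phi_j,\qquad \mu_1=\tfrac12\pm\frac{h_2b_j\phi_j}{2\pi},\qquad \mu_0=\tfrac12\mp\frac{h_2b_j\phi_j}{2(1-\pi)} .
\]
Thus $\pi\in[1/4,5/12]$ and $\mu_a\in[1/3,2/3]$, and Assumption~\ref{as:smooth} holds for small $c_2$. Moreover $\Var\{\chi(A)\}\gtrsim1$, $|H|\gtrsim1$ and $\lambda(1-\lambda)\gtrsim\epsilon$. By \eqref{eq:bound}, $\sigma_\eff^2\gtrsim1+\epsilon\,\E(\kappa^{-1}-1)\gtrsim n/N$, so these laws lie in $\cM_n^+$.

Let $F(u)=1/\{u(1-u)\}$. By the reflection symmetry of $\phi$, for every choice of the $b_j$,
\[
\tau=\pm\frac{h_2}2\int\phi\,\{F(\tfrac13+h_1\phi)-F(\tfrac13)\}.
\]
On $[1/4,5/12]$, $-F'$ lies between two positive constants. Hence $t=|\tau|\asymp h_1h_2$.

To bound the distance we may replace $\kappa$ by the constant $\rho'=\min(1,\rho/c_0)$. Indeed, the original data can be generated from that design by discarding each validated exposure with probability $1-\kappa(Z)/\rho'$. Condition on all $S_i$ and on the cube containing each $X_i$. These have the same law under both mixtures. Conditionally, the cubes are independent and the unvalidated records are uninformative.

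Let $\E_0$ refer to the law with $\lambda=\lambda_0$, given that $X$ is in cube $j$. For a validated record in this cube, put
\[
U=h_1\phi_j(X)\frac{A-\lambda_0}{\lambda_0(1-\lambda_0)},\qquad W=h_2\phi_j(X)(2Y-1)\frac{A-\lambda_0}{\lambda_0(1-\lambda_0)} .
\]
Then $|U\pm W|\le1/2$ and $\E_0U=\E_0W=\E_0(UW)=0$. Further, $u=\E_0U^2\lesssim h_1^2/\epsilon$, $w=\E_0W^2\lesssim h_2^2/\epsilon$, and $u+w\le1/4$. If the cube holds $q$ validated records, the two mixtures have likelihood ratios
\[
L_\pm=\frac12\sum_{b\in\{-1,1\}}\prod_{i=1}^q\{1+b(U_i\pm W_i)\}\ge2^{-q}.
\]
For even $i\ge2$ we have $(u+w)^i-(u-w)^i\le2i\,uw$. Expanding the square therefore gives
\[
\E_0(L_+-L_-)^2=2\sum_{i\text{ even}}\binom qi\{(u+w)^i-(u-w)^i\}\le uw\,q(q-1)2^q .
\]
Hence $\E_0(\sqrt{L_+}-\sqrt{L_-})^2\le uw\,q(q-1)4^q$. The count $q$ is $\text{Binomial}(n,\rho'/k)$, and $n\rho'/k\le1/c_0$. So
\[
\E\{q(q-1)4^q\}\le16(n\rho'/k)^2e^{3n\rho'/k}\lesssim(m/k)^2 .
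\]
Squared Hellinger distance is subadditive over independent cubes. Between the two mixtures it is thus $\lesssim m^2h_1^2h_2^2/(k\epsilon^2)$. Total variation is at most the square root of this quantity. \qed

The second construction is a complete-data bound, needed only for the terms involving $n$, and we claim no novelty for it. Its exponent was conjectured by \citet{robins08}; see also \citet{mcclean}. The method is moment matching, as in \citet{wuyang}. Lower bounds under a rough covariate density appear in \citet{aronow} for a variance and in \citet{houli} for a conditional effect. The paper arXiv:2612.45279 attributes one for the expected conditional covariance to Park. We include a proof of the version we need.

\begin{lemma}\label{lem:rough}
For every $\delta>0$ and all $n\ge n_0(\delta)$, every estimator satisfies
\[
\sup_{P\in\cM_n^+}P\big(|\check\tau-\tau|\ge n^{-(\alpha+\beta)/d-\delta}\big)\ge1/3 .
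\]
\end{lemma}

\emph{Proof.} Choose $\delta'>0$ with $\delta'(\alpha+\beta)/d<\delta$, and an integer $J>1/\delta'$. Take $k\asymp n^{1+\delta'}$, $h_1=ck^{-\alpha/d}$ and $h_2=ck^{-\beta/d}$, with $c$ small. Let $Y$ be binary and $\mu_0=1/2$. For $t_j\in[-1/4,1/4]$, set on cube $j$
\[
f=1+(t_j-2h_1)\phi_j,\qquad \pi=\frac12+\frac{h_1\phi_j}{f},\qquad \mu_1=\frac12+\frac{h_2\phi_j}{1+t_j\phi_j}.
\]
Obtain $A^*$ by flipping $A$ independently with probability $\epsilon/2$. Assumptions~\ref{as:smooth} and~\ref{as:error} hold. Since $\PP(A=1\mid X,Y)$ is bounded away from 0 and 1, we have $\lambda(1-\lambda)\asymp\epsilon$, and these laws lie in $\cM_n^+$ as before. Each cube has probability $1/k$. Since $f\pi=(1+t_j\phi_j)/2$, the joint density of $(X,A,Y)$ on cube $j$ is affine in $t_j$. Also
\[
\tau=-\frac{2h_1h_2}{k}\sum_{j=1}^k\Psi(t_j),\qquad \Psi(t)=\int\frac{\phi^2}{1+t\phi}.
\]
Every even Taylor coefficient of $\Psi$ is positive, so $\Psi$ is not a polynomial. By the Hahn--Banach and Riesz theorems, some finite signed measure on $[-1/4,1/4]$ annihilates all polynomials of degree at most $J$ but not $\Psi$. Its normalized positive and negative parts are probability measures with the same first $J$ moments and different means of $\Psi$. The two priors draw the $t_j$ independently from these measures.

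Given the cube labels, a cube holding at most $J$ records has the same law of $(X,A,Y)$ under both mixtures. The observed data are a fixed randomization of these variables. The distance is therefore at most the probability that some cube holds more than $J$ records, which is at most $n^{J+1}/k^J\to0$. Meanwhile $\tau/(h_1h_2)$ converges in probability to different constants under the two priors, and $n^{-(\alpha+\beta)/d-\delta}=o(h_1h_2)$. An estimator violating the claim would yield a test between the mixtures whose two error probabilities sum to at most $2/3+o(1)$. This is impossible for large $n$. \qed

\subsection*{Proof of Theorem~\ref{thm:nec}}

Let $\check\tau$ be uniformly normal, and put $M=m/\epsilon$. Convergence along every sequence of laws implies that the standardized distribution functions converge to the standard normal distribution function $\Phi$ uniformly over $\cM_n^+$. We first show that the following cannot hold along any subsequence.

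\begin{quote}
$(\ast)$ For each fixed $J\ge1$ there is a constant $z\in(0,1]$ such that, for large $n$, two priors on $\cM_n^+$ have $\tau=\pm z/\sqrt N$ and distance at most $C'z/\sqrt J$, where $C'$ does not depend on $J$.
\end{quote}

Consider the event $\{\check\tau\le z/\sqrt N\}$. Under the prior with positive $\tau$, its probability tends to $1/2$. Under the other, its probability is at least $\Phi(2z/C)-o(1)\ge1/2+c'z-o(1)$, where $c'>0$ depends only on the constant $C$ of Definition~1. This contradicts $(\ast)$ once $C'/\sqrt J<c'$.

Suppose $M>n$ along a subsequence, so that $n/2\le N\le n$. Apply Lemma~\ref{lem:hidden} to the fully validated problem, with $\epsilon=\rho=\kappa=1$ and $k\asymp Jn$, $k\ge Jn$. Then redefine $A^*=A$ and validate by the actual design. This does not increase the distance. The resulting laws lie in $\cM_n^+$ because $\Var\{\chi(A)\}\gtrsim1\ge n/(2N)$. The lemma allows any $t$ up to a constant multiple of $k^{-(\alpha+\beta)/d}\ge k^{-1/2}$. We may thus take $t=z/\sqrt N$ for a small $z=z(J)$, and the distance is $\lesssim nt/\sqrt k\lesssim z/\sqrt J$. This is $(\ast)$. Hence $M\le n$, and so $M/2\le N\le M$, for all large $n$.

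Next suppose $m\epsilon^p$ is bounded away from zero along a subsequence. Let $p'=(d+2s)/(d-2s)$. Since $M\ge1$ eventually,
\[
\sqrt M\min(\epsilon,M^{-\alpha/d})\min(\epsilon,M^{-\beta/d})
=\min\big\{(m\epsilon^3)^{1/2},\ (m\epsilon^{p'})^{1/2-s/d},\ M^{1/2-(\alpha+\beta)/d}\big\}.
\]
The right side is bounded away from zero. Apply Lemma~\ref{lem:hidden} with $k\asymp JM$, $k\ge JM$. It again permits $t=z/\sqrt N$ for a small $z=z(J)$, with distance $\lesssim Mt/\sqrt k\lesssim z/\sqrt J$. This is $(\ast)$, so $m\epsilon^p\to0$.

Finally, $\check\tau-\tau=O_\PP(N^{-1/2})$ uniformly over $\cM_n^+$. Lemma~\ref{lem:rough}, applied with $\delta/4$, forces $N=O(n^{2(\alpha+\beta)/d+\delta/2})$. As $M\le2N$, the second claim follows. \qed

\subsection*{Proof of Theorem~\ref{thm:rate}}

\subsubsection*{Lower Bound}

Lemma~\ref{lem:rough} gives the term in $n$. For the other term, note that two priors with $\tau=\pm t$ and distance at most $1/2$ force a maximal risk of at least $t/2$. Below, $c$ is a small constant.

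In the first two ranges of \eqref{eq:rate}, replace \eqref{eq:hidden} by $\lambda=\lambda_0\pm h(2Y-1)$, with $h=c\min\{\epsilon,(\epsilon/m)^{1/2}\}$. The functions $\pi$ and $\mu_a$ are then constant, and $\tau=\pm9h/4$. The squared Hellinger distance between the two samples is $\lesssim mh^2/\epsilon\le c^2$.

In the third range, apply Lemma~\ref{lem:hidden} with $k\asymp\epsilon^{-d/s}$, rounded up, and $h_1=h_2=c\epsilon$. Here $k\ge m$, $t\asymp c^2\epsilon^2$, and the distance is $\lesssim c^2m\epsilon^{1+d/(2s)}\le c^2$.

In the fourth range, with $\alpha=\beta=s$, take $k\asymp(m/\epsilon)^{2d/(4s+d)}$, rounded up, and $h_1=h_2=ck^{-s/d}$. Here $k\ge m$ and $k^{-s/d}\le\epsilon$. We get $t\asymp c^2(\epsilon/m)^{4s/(4s+d)}$ and distance $\lesssim c^2$.

\subsubsection*{Upper Bound in the First Three Ranges}

If $\epsilon>c_0/2$, then $\cR\ge\epsilon^2\gtrsim1$ and the estimator $0$ suffices. Otherwise take $(\hat\lambda,\hat\kappa)=(A^*,\kappa)$ and use error-prone fits throughout. The bounds \eqref{eq:rem}, \eqref{eq:ep} and \eqref{eq:orth} hold with $\zeta=0$, $a_n\lesssim1$ and $\vartheta=1/K$. Together with $\sigma^2\lesssim n/N$ and $(\alpha+\beta)/d\le1/2$, they give
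\[
\E|\hat\tau-\tau|\lesssim(\epsilon/m)^{1/2}+\epsilon^2+K^{-(\alpha+\beta)/d}.
\]
This covers the second and third ranges. For the first, use $A^*$ in place of $\tilde A$ in the score. The same derivation applies with $\nu=1$, $\xi=A^*-\lambda$ and $\zeta\le2\epsilon$, and gives risk $\lesssim\epsilon+K^{-(\alpha+\beta)/d}$.

\subsubsection*{Upper Bound in the Fourth Range}

Let $\alpha=\beta=s$ and $(\hat\lambda,\hat\kappa)=(A^*,\kappa)$. We construct an estimator of $\E\mu_1(X)$ with risk $\lesssim N^{-4s/(4s+d)}+n^{-2s/d}$; the other arm is symmetric. This suffices because $4s/(4s+d)\ge2s/d$. We may assume that $N$ exceeds a large constant, since otherwise the estimator $0$ meets the bound. Following the idea of \citet{kp} and \citet{robins08}, we estimate the quadratic and cubic terms of an expansion at different resolutions. Take
\[
k_0\asymp N,\qquad k_2\asymp\min\{N^{2d/(4s+d)},n\},\qquad k_1\asymp(Nk_2)^{1/2},
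\]
with constants small enough for Lemma~\ref{lem:sgd} to apply on each of a fixed number of folds. Note that $N\lesssim k_1\lesssim k_2\lesssim\min(n,N^2)$.

\emph{Expansion.} Write $\mu=\mu_1$ and $q=\pi\mu$. Let $\bar\omega$ and $\bar\mu$ be the means of corrected fits at resolution $k_0$, which we call base fits. Put $u=q-\pi\bar\mu$ and $w=1-\pi\bar\omega$. Both are uniformly $O(N^{-s/d})$. Since $\mu-\bar\mu=u/\pi$ and $\pi\bar\omega(1+w+w^2)=1-w^3$,
\[
\mu=\bar\mu+\bar\omega(u+uw+uw^2)+O(N^{-4s/d}).
\]
We also fit $\pi$ and $q$ directly, by running \eqref{eq:sgd} with gain $\gamma_0$, $D=1$, and $R=\tilde A$ or $\tilde AY$. Here $\nu_D=1$, so resolutions up to a small multiple of $n$ are allowed. For $j=1,2$, let $\pi_j$ and $q_j$ be the means of these direct fits at resolution $k_j$. Put $u_j=q_j-\pi_j\bar\mu$ and $w_j=1-\pi_j\bar\omega$. Lemma~\ref{lem:sgd}(a) gives $|u_j-u|+|w_j-w|\lesssim k_j^{-s/d}$. Linearize $uw$ at $(u_2,w_2)$ and $uw^2$ at $(u_1,w_1)$ to obtain
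\[
\mu^\dagger=\bar\mu+\bar\omega\big\{u+(uw_2+u_2w-u_2w_2)+(uw_1^2+2u_1w_1w-2u_1w_1^2)\big\}.
\]
By Taylor's theorem and $k_2\lesssim N^2$,
\begin{equation}\label{eq:cubicbias}
\|\mu^\dagger-\mu\|_\infty\lesssim N^{-4s/d}+k_2^{-2s/d}+N^{-s/d}k_1^{-2s/d}\lesssim k_2^{-2s/d}.
\end{equation}

\emph{An unbiased estimator of $\E\mu^\dagger(X)$.} Multiply out $\mu^\dagger$ into a fixed number of monomials. Each is a constant times $\varrho\prod_{j=1}^J\E\hat g_j$, where $\varrho\in\{1,\pi,q\}$, $J$ is bounded, and each $\hat g_j$ is a base or direct fit. The direct fits in a monomial are limited as follows.
\begin{itemize}
\item If $\varrho\ne1$, there is at most one, at resolution $k_2$, or there are at most two, at $k_1$.
\item If $\varrho=1$, there are at most two, at $k_2$, or at most three, at $k_1$.
\end{itemize}
Compute each $\hat g_j$ on its own fold, with all folds of equal size. On one more fold, average $R\prod_j\hat g_j(X)$, where $R$ is $1$, $\tilde A$ or $\tilde AY$ according to $\varrho$. By independence this is unbiased for $\int f\varrho\prod_j\E\hat g_j$. Our estimator is the corresponding linear combination of these averages.

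\emph{Variance.} Let $\Lambda_j=1$ for a base fit and $\Lambda_j=k_i/N$ for a direct fit at resolution $k_i$. Lemma~\ref{lem:sgd} gives bounded means, $\sup_x\E\hat g_j(x)^2\lesssim\Lambda_j$, and $\Var(\int h\hat g_j)\lesssim\|h\|_2^2/N$.

The expected variance of one average given the fits is $\lesssim N^{-1}\prod_j\Lambda_j$ if $\varrho\ne1$, and $\lesssim n^{-1}\prod_j\Lambda_j$ if $\varrho=1$. Because $(k_1/N)^2\asymp k_2/N$ and $k_1,k_2\lesssim n$, this is $\lesssim k_2/N^2$ in each listed case.

For the variance of the conditional mean, list the base fits first and telescope:
\[
\int f\varrho\Big(\prod_j\hat g_j-\prod_j\E\hat g_j\Big)=\sum_j\int f\varrho\Big(\prod_{i<j}\hat g_i\Big)(\hat g_j-\E\hat g_j)\Big(\prod_{i>j}\E\hat g_i\Big).
\]
Conditioning on the earlier fits, the $j$th term has second moment $\lesssim N^{-1}\prod_{i<j}\Lambda_i$. This product involves at most one direct fit at $k_2$ or at most two at $k_1$. The bound is therefore again $\lesssim k_2/N^2$.

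With \eqref{eq:cubicbias}, the risk is $\lesssim k_2^{-2s/d}+\sqrt{k_2}/N\lesssim N^{-4s/(4s+d)}+n^{-2s/d}$. \qed

\end{document}
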